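# AN ELLIPSOID METHOD FOR LINEAR PROGRAMMING WITH LOGARITHMICALLY MANY ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

We give an ellipsoid method with simultaneous dilations which solves Karmarkar's canonical problem in $n$ variables to relative accuracy $\varepsilon$ with $O(\log(n/\varepsilon))$ ellipsoids. In exact real arithmetic it takes $O(n^3\log(n/\varepsilon))$ operations, which is below Karmarkar's bound. A randomised implementation takes $O(n^{1+\gamma}Z\log(n/\varepsilon))$ expected operations for every fixed $\gamma>0$, where $Z\geqslant n$ counts the non-zero coefficients of the equality constraints. For $Z=O(n)$ this is almost quadratic in $n$.

## 0. Introduction

Todd [19] and Ye [22] found that Karmarkar's method generates ellipsoids containing the optimal solutions. Wu and Wu [21] then asked, in effect, whether an ellipsoid method can be as good as Karmarkar's. They ran the classical method on the canonical problem, at a cost of $O(n^4\log(n/\varepsilon))$ operations, against Karmarkar's $O(n^{3.5}\log(n/\varepsilon))$ [12].

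The rescaling algorithms [4, 6, 9, 16] are the homogeneous descendants of the ellipsoid method. Their analyses measure progress by a volume or a determinant. The resulting bound on the number of ellipsoids has the dimension as a factor, even when several directions are dilated at once, as in [9].

Other methods have advanced further. To compare them, suppose that the number of equations and the dimension of the feasible set are both of order $n$, and omit the factor $\log(n/\varepsilon)$.

- With ordinary linear algebra, interior methods take $O(n^3)$ operations [20], and even $O(n^3/\log n)$ [1]. Cutting plane methods which keep a polytope reach $O(n^3)$ with fast matrix multiplication [10].
- With fast matrix multiplication, interior methods take about $n^\omega$ operations [5, 23]. The best announced bound on the exponent is $\omega\leqslant 9/4$ [15].
- For sparse problems one has $\widetilde O(\sqrt n\,(Z+n^2))$ [13], or $O(n^{3/2}Z)$ by solving each Newton system of [17] by conjugate gradients. Both are at least $n^{5/2}$.

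Our method is of the rescaling type. It carries only a containing ellipsoid from one iteration to the next. It changes the ellipsoid $O(\log(n/\varepsilon))$ times and multiplies the matrix of each ellipsoid by $O(\sqrt n\log^2n)$ vectors. So it solves about as many linear systems as a short-step interior method, but with only logarithmically many different matrices.

This makes it worthwhile to preprocess each matrix. For sparse problems the cost per bit of accuracy becomes $O(n^{1+\gamma}Z)$, close to the cost $O(nZ)$ of solving *one* linear system by conjugate gradients. In the range just described, this improves on every bound known to us when $Z\leqslant n^{\alpha}$ for a fixed $\alpha<5/4$. For dense problems we obtain $O(n^3)$ and $O(n^\omega)$. These two bounds are known for linear programming, but appear to be new for ellipsoid and rescaling methods.

As in [21], we count exact real operations. We make no claim about bit complexity, and the sparse implementation uses Krylov matrices, which need high precision. Unlike [21], we combine the primal and dual problems.

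Several ideas come from earlier work. The interior method of [23] already needs only $O(\log(n/\varepsilon))$ iterations, each solving a nonlinear fixed point equation, and the equation in Lemma 1 is in the same spirit. Our inner procedure is a proximal point method [18] with averaging as in [14]. Its weights resemble the width reduction of [3], and it learns part of a matrix while solving a problem in that matrix, as is done in [11]. Lemmas 6 and 7 are quoted from [7, 8] and [2].

## 1. Karmarkar's Problem and a Homogeneous Equivalent

Let $e$ be a vector of 1's. The problem is

$$(\overline P)\qquad l^*=\min\{\bar c^Tx\mid x\in\overline R\},\qquad \overline R=\{x\mid \overline Ax=0,\ e^Tx=n,\ x\geqslant0\}.$$

ASSUMPTIONS.

(1) $\overline A$ is a real $m\times n$ matrix of rank $m$.

(2) $\overline Ae=0$.

(3) $\Delta=\max_i\bar c_i-\min_i\bar c_i>0$.

The value $l^*$ need not be known. An operation is an arithmetic operation, a comparison or a square root. The symbol $\widetilde O$ hides powers of $\log n$. Norms are Euclidean or spectral unless marked otherwise. On vectors, $|\cdot|$, $\max$ and the positive part $(\cdot)_+$ act componentwise.

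Append the row $e^T$ to $\overline A$, obtaining a matrix $A$ of rank $m+1$. Let $Z\geqslant n$ be its number of non-zero entries and $V$ its kernel. Put $c=(\bar c-(\min_i\bar c_i)e)/\Delta$, so that $0\leqslant c\leqslant e$.

The feasible points are the non-negative vectors $x\in e+V$, and the dual slacks are the non-negative vectors $y\in c+V^\perp$. Since $(x-e)^T(y-c)=0$, the duality gap is the affine function
$$x^Ty=c^Tx+e^Ty-c^Te .$$
Fix $0<\varepsilon<1$, put $N=2n+2$, and define the subspace
$$\mathcal L=\{(x,y,\tau,g)\in\mathbb R^N\mid x-\tau e\in V,\ \ y-\tau c\in V^\perp,\ \ g=(\varepsilon+c^Te)\tau-c^Tx-e^Ty\}.$$
We shall solve

$$(H)\qquad\text{find a strictly positive vector in }\mathcal L.$$

A solution scaled to $\tau=1$ has $x\in\overline R$ and $x^Ty=\varepsilon-g<\varepsilon$. By weak duality, $\bar c^Tx-l^*\leqslant\varepsilon\Delta$.

For a positive diagonal matrix $W$ let
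$$\kappa(W)=\min\{e^T\xi/N\mid \xi\in W\mathcal L,\ \xi\geqslant e\}.$$
To bound $\kappa(I)$, take an optimal pair $(x^*,y^*)$, put $\lambda=\varepsilon/(4n)$, and let
$$(x,y)=(1-\lambda)(x^*,y^*)+\lambda(e,\,c+e).$$
This pair is feasible because $e\in V^\perp$, and its gap is at most $2n\lambda=\varepsilon/2$. With $\tau=1$ it gives a vector of $\mathcal L$ whose coordinates are all at least $\lambda$. Their sum is $n+1+\varepsilon+c^Te-c^Tx\leqslant N$. Therefore
$$\kappa(I)\leqslant 4n/\varepsilon. \tag{1}$$

We also need the orthogonal projection $P$ onto $W\mathcal L$. Write $\mathcal L=(\mathcal L_0+\mathbb Rf)\cap h^\perp$, where
$$\mathcal L_0=V\times V^\perp\times\{0\}\times\mathbb R,\qquad f=(e,c,1,0),\qquad h=(c,e,-\varepsilon-c^Te,1).$$
If $P_0$ projects onto $W\mathcal L_0$, then
$$P_1=P_0+\frac{f_1f_1^T}{\|f_1\|^2},\qquad P=P_1-\frac{h_1h_1^T}{\|h_1\|^2}, \tag{2}$$
where $f_1=(I-P_0)Wf\ne0$ and $h_1=P_1W^{-1}h\neq0$.

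Let $W_x,W_y$ be the first two diagonal blocks of $W$. Then $W_xV$ is the kernel of $AW_x^{-1}$, and $W_yV^\perp$ is the range of $W_yA^T$. So a product of $P$ with a vector costs $O(Z)$ operations and $O(1)$ solutions of linear systems with the two positive definite matrices
$$AW_x^{-2}A^T,\qquad AW_y^2A^T. \tag{3}$$

## 2. Ellipsoid Method for Problem (H)

The $k$th ellipsoid is
$$E_k=\{\xi\in\mathcal L\mid \|W_k\xi\|\leqslant(4/3)^kN\},$$
where $W_k$ is diagonal. It will contain the polytope $R=\{\xi\in\mathcal L\mid\xi\geqslant0,\ e^T\xi=N\}$. With $P$ the projection onto $W_k\mathcal L$, consider two systems in an unknown $z\geqslant0$:

$$(S_1)\qquad Pz\geqslant e;$$

$$(S_2)\qquad z\geqslant5e,\qquad Pz\geqslant-\tfrac12e,\qquad (I-P)z\geqslant-\tfrac12e,\qquad -e^Tz/N\geqslant-\tfrac{35}2 .$$

Each has the form $Cz\geqslant b$, with at most $3N+1$ rows, $\|C\|\leqslant2$ and $\|b\|_\infty\leqslant18$. Call a solution *short* if $e^Tz\leqslant41N$. Call $z\geqslant0$ an *approximate solution* if $Cz\geqslant b-\frac12e$.

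ALGORITHM.

Step 1. Set $W_0=I$ and $k=0$.

Step 2. Apply the Procedure below to $(S_1)$. If it returns a vector $z$, stop with output $W_k^{-1}Pz$.

Step 3. Apply the Procedure to $(S_2)$, obtaining $z$, and set $v=(I-P)z$. Form $W_{k+1}$ from $W_k$ by doubling the $i$th diagonal entry for every $i$ with $v_i\geqslant2$. Increase $k$ by 1 and go to Step 2.

To describe the Procedure, append to $z$ a multiplier $\pi$ with one coordinate for each row of $C$. For $p=(z,\pi)\in\mathbb R^\nu$, where $N\leqslant\nu\leqslant4N+1$, put
$$F(p)=\tfrac18(-C^T\pi,\ Cz-b)=Mp+q .$$
The matrix $M$ is skew-symmetric and $\|M\|\leqslant\frac14$.

Let $K=\lceil\sqrt\nu\,\rceil$, and let $\ell$ be the least positive integer with $2^\ell\geqslant328K(\ell+1)+2$. Set
$$T=82K(\ell+1),\qquad \eta=\frac1{K(\nu+2T)+42N}.$$
Thus $2^\ell\geqslant2(2T+1)$ and $T=O(\sqrt n\log n)$.

PROCEDURE.

Step A. Set $p=0$, $d=e$, $s=0$ and $\sigma=0$.

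Step B. Let $D=\operatorname{diag}(d)$. Compute $\hat p\geqslant0$ within distance $\eta$ of the solution $\tilde p$ of
$$\tilde p=(p-DF(\tilde p))_+ . \tag{4}$$

Step C. Let $\theta$ be the largest number in $[0,1]$ with $p+\theta(\hat p-p)\leqslant Kd$. Replace $p$ by $p+\theta(\hat p-p)$, $s$ by $s+\theta\hat p$, and $\sigma$ by $\sigma+\theta$.

Step D. For every $i$ with $p_i=Kd_i$, set $p_i=0$ and double $d_i$.

Step E. If $\sum_i(d_i-1)>2T$, report failure. Otherwise, if $\sigma\geqslant T$, return the first $N$ coordinates of $s/\sigma$. Otherwise go to Step B.

## 3. Main Theorem and Lemmas

MAIN THEOREM. *Let the assumptions of Section 1 hold, let $0<\varepsilon<1$, and fix $\gamma>0$. Every $E_k$ contains $R$. The Algorithm stops with $k\leqslant\lceil9\ln(4n/\varepsilon)\rceil$ and yields $x\in\overline R$ with*
$$\bar c^Tx-l^*\leqslant\varepsilon\left(\max_i\bar c_i-\min_i\bar c_i\right).$$
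*For each ellipsoid it needs $O(\sqrt n\log^2n)$ products with $P$ and $O(n^{2+\gamma})$ further operations. In exact real arithmetic, such an $x$ can therefore be found*

(a) *deterministically in $O(n^3\log(n/\varepsilon))$ operations;*

(b) *in $O(n^{1+\gamma}Z\log(n/\varepsilon))$ expected operations;*

(c) *in $O(n^\omega\log(n/\varepsilon))$ expected operations, if $\omega>2$ and $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations.*

*Parts* (a) *and* (b) *use no fast matrix multiplication. In* (c) *the Procedure is replaced by the method of Lemma 7, and an exponential counts as one operation. In all three cases the output is always correct.*

The proof needs seven lemmas. The first two bound the number of ellipsoids.

LEMMA 1. *For every orthogonal projection $P$, the system $(S_2)$ has a short solution.*

PROOF: The matrix $Q=2P-I$ is orthogonal. Let
$$\varphi(z)=\max(5e,\ |Qz|-e),\qquad t=(|Qz|-e)_+ .$$
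If $t\ne0$, then $\|z\|^2=\|Qz\|^2\geqslant\sum_{t_i>0}(t_i+1)^2\geqslant(\|t\|+1)^2$. So $\|z\|\leqslant13N$ implies
$$\|\varphi(z)\|^2\leqslant25N+\|t\|^2\leqslant25N+(13N-1)^2\leqslant(13N)^2 .$$
By Brouwer's theorem $\varphi$ has a fixed point $z$. It satisfies $z\geqslant5e$ and $|Qz|\leqslant z+e$. Hence $Pz=(z+Qz)/2$ and $(I-P)z=(z-Qz)/2$ are both at least $-\frac12e$.

If $z_i>5$, then $|(Qz)_i|=z_i+1$. Therefore
$$\sum_{z_i>5}(z_i+1)^2\leqslant\|Qz\|^2=\|z\|^2\leqslant\sum_{z_i>5}z_i^2+25N .$$
This gives $\sum_{z_i>5}z_i\leqslant25N/2$, and so $e^Tz\leqslant35N/2$. $\square$

An approximate solution of $(S_2)$ improves every constraint at once. Each constraint either gains slack along $Pz$ or has a multiplier large enough to justify a dilation. This observation replaces the volume argument.

LEMMA 2. *Suppose that Step 3 uses an approximate solution $z$ of $(S_2)$. Then*

(i) *$e^TW_{k+1}\xi\leqslant\frac43e^TW_k\xi$ for every non-negative $\xi\in\mathcal L$;*

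(ii) *$\kappa(W_{k+1})\leqslant\frac89(\kappa(W_k)+5)$.*

PROOF: Put $u=Pz$ and $S=W_{k+1}W_k^{-1}$. We have
$$u\geqslant-e,\qquad v\geqslant-e,\qquad u+v\geqslant4e,\qquad e^Tu=e^Tz-e^Tv\leqslant19N .$$
Let $\zeta\geqslant0$ belong to $W_k\mathcal L$. Since $v^T\zeta=0$,
$$e^T\zeta=(v+e)^T\zeta\geqslant3\sum_{v_i\geqslant2}\zeta_i .$$
Thus $e^TS\zeta\leqslant\frac43e^T\zeta$, which is (i).

Now let $\xi$ attain the minimum defining $\kappa(W_k)$, and take $\zeta=\xi+u/4\in W_k\mathcal L$. All its coordinates are at least $\frac34$. If $v_i<2$, then $u_i>2$ and $\zeta_i\geqslant\frac32$. Hence $\frac23S\zeta\geqslant e$, and this vector lies in $W_{k+1}\mathcal L$. Its coordinate sum is at most
$$\tfrac23\cdot\tfrac43\,e^T\zeta\leqslant\tfrac89\left(\kappa(W_k)+\tfrac{19}4\right)N. \qquad\square$$

The next three lemmas concern the Procedure.

LEMMA 3. *Let $X$ be skew-symmetric of order $\nu$. For every $a$, the equation $x=(a-Xx)_+$ has a unique solution $J_X(a)$.*

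(i) *$J_X(0)=0$ and $\|J_X(a)-J_X(a')\|\leqslant\|a-a'\|$.*

(ii) *Let $X=\beta X'+Y$, where $X'$ is skew-symmetric, $\beta\geqslant1$ and $\|Y\|\leqslant\frac12$. For $0<\delta<1$, one can compute $J_X(a)$ within $\delta$ in $O(\beta\log((\|a\|+2)/\delta))$ steps. Each step takes $O(\nu)$ operations, one product with $Y$, and one evaluation of $J_{X'}$ within $\delta/(4\beta)$ at a point of norm at most $3\|a\|+1$.*

PROOF: The equation says that $x$ and $x+Xx-a$ are non-negative and orthogonal. This is a linear complementarity problem with positive definite matrix $I+X$, so it has a unique solution. For solutions $x,x'$ belonging to $a,a'$, complementarity gives
$$(x-x')^T\big((I+X)(x-x')-(a-a')\big)\leqslant0 .$$
By skew-symmetry, $\|x-x'\|^2\leqslant(x-x')^T(a-a')$. This proves (i).

For (ii) consider
$$\psi(x)=J_{X'}\big(x+(a-x-Yx)/\beta\big).$$
Its Lipschitz constant is at most $1-1/\beta+\|Y\|/\beta\leqslant1-1/(2\beta)$. Its fixed point is $J_X(a)$, because
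$$x+X'x-\big(x+(a-x-Yx)/\beta\big)=(x+Xx-a)/\beta .$$
Iterate $\psi$ from $0$, with an error at most $\delta/(4\beta)$ each time. After $j$ steps the distance to $J_X(a)$ is at most
$$(1-1/(2\beta))^j\|a\|+\delta/2 .$$
This gives the number of steps. It also bounds the norms of the iterates by $2\|a\|+1$, and those of the arguments of $J_{X'}$ by $3\|a\|+1$. $\square$

With $G=D^{1/2}MD^{1/2}$, equation (4) reads
$$D^{-1/2}\tilde p=J_G\big(D^{-1/2}p-D^{1/2}q\big). \tag{5}$$
So $\tilde p$ is well defined, and the map $p\mapsto\tilde p$ is non-expansive in the norm $\|p\|_d=\|D^{-1/2}p\|$.

LEMMA 4. *The Procedure executes Step B at most $3T+1$ times. Any vector it returns is an approximate solution. If a short solution exists, it does not fail.*

PROOF: At most $T$ passes have $\theta=1$. A pass with $\theta<1$ doubles some $d_i$, so there are at most $2T+1$ of these.

At the start of a pass, $d_i\leqslant2T+1$ and $\sigma<T$. Consequently, at all times,
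$$0\leqslant p\leqslant Kd,\qquad d_i\leqslant2^\ell,\qquad\sigma\leqslant T+1. \tag{6}$$

By (4), $\tilde p\geqslant p-DF(\tilde p)$. Since $\|\hat p-\tilde p\|\leqslant\eta$, it follows that
$$\theta F_i(\hat p)\geqslant-\frac{\theta(\hat p_i-p_i)}{d_i}-2\eta\theta .$$
Here $\theta(\hat p_i-p_i)$ is the change in $p_i$ in Step C. Over a period in which $d_i$ is constant, these changes add up to at most $Kd_i$. There are at most $\ell+1$ such periods. We sum over all passes and use the fact that $F$ is affine. When $\sigma\geqslant T$, this gives
$$F_i(s/\sigma)\geqslant-\frac{K(\ell+1)}T-2\eta=-\frac1{82}-2\eta\geqslant-\frac1{16}.$$
The second block of $F$ now shows that $Cz\geqslant b-\frac12e$.

Finally, let $z^*$ be a short solution and put $p^*=(z^*,0)$. Then $F(p^*)\geqslant0$ and $F(p^*)^Tp^*=0$. So $p^*$ is a fixed point of $p\mapsto\tilde p$ for every $D$. Consider
$$\Psi(p,d)=\sum_i\frac{p_i^2/2-p_i^*p_i}{d_i}=\tfrac12\|p-p^*\|_d^2-\tfrac12\|p^*\|_d^2 .$$
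Initially $\Psi=0$, and by (6) we always have $\Psi\geqslant-Ke^Tp^*$.

In Step B, non-expansiveness gives $\|\hat p-p^*\|_d\leqslant\|p-p^*\|_d+\eta$. Also
$$\|p-p^*\|_d\leqslant e^Tp+e^Tp^*\leqslant K(\nu+2T)+41N .$$
By the choice of $\eta$, we get $\Psi(\hat p,d)\leqslant\Psi(p,d)+1$. By convexity, Step C raises $\Psi$ by at most $\theta$.

In Step D, resetting coordinate $i$ changes $\Psi$ by $Kp_i^*-K^2d_i/2$, where $d_i$ is the weight before it is doubled. Adding all the changes, we find at Step E that
$$-Ke^Tp^*\leqslant\Psi\leqslant\sigma+K\ell\,e^Tp^*-\frac{K^2}2\sum_i(d_i-1).$$
Since $e^Tp^*\leqslant41N\leqslant41K^2$ and $K\geqslant2$,
$$\sum_i(d_i-1)\leqslant82K(\ell+1)+\frac{2(T+1)}{K^2}\leqslant2T .$$
So failure is never reported. $\square$

LEMMA 5. *For fixed $\gamma>0$, the Procedure can be carried out deterministically with $O(\sqrt n\log^2n)$ products with $P$ and $O(n^{2+\gamma})$ further operations.*

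PROOF: A product with $M$ costs $O(1)$ products with $P$ and $O(n)$ operations. Before Step B we compute and store the $i$th column of $M$ for each new $i$ with $d_i>1$. By skew-symmetry this also gives the $i$th row. Over the whole Procedure, at most $2T$ products are used in this way.

It remains to evaluate (5). Its argument has norm $n^{O(1)}$, and accuracy $\eta/\sqrt{2T+1}=n^{-O(1)}$ suffices. Taking the positive part of the result does not increase the error.

For $t\geqslant1$, let $G_t$ be $G$ with its principal submatrix on $\{i\mid d_i\leqslant t\}$ replaced by zero. Then $G_t$ is skew-symmetric and
$$\|G-G_t\|\leqslant t/4. \tag{7}$$
If $d_i>t$, then $d_i\geqslant2$ and $d_i-1>t/2$. So there are at most $4T/t$ such indices. The non-zero entries of $G_t$ lie in their rows and columns, and are all known.

Fix an integer $r>1/\gamma$ and put $\beta=\lceil(2T+1)^{1/r}\rceil$. Define
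$$X_0=G,\qquad X_1=G_1,\qquad X_{j+2}=\beta^{-j-1}G_{\beta^j}\quad(0\leqslant j\leqslant r).$$
Since every $d_i\leqslant\beta^r$, we have $X_{r+2}=0$ and $J_{X_{r+2}}(a)=a_+$. Consecutive matrices are related by
$$X_0=X_1+(G-G_1),\qquad X_1=\beta X_2,\qquad X_{j+2}=\beta X_{j+3}+Y_j\quad(0\leqslant j<r),$$
where $Y_j=\beta^{-j-1}(G_{\beta^j}-G_{\beta^{j+1}})$. By (7), both $G-G_1$ and $Y_j$ have norm at most $\frac12$.

Apply Lemma 3(ii) recursively along this chain. The depth is fixed, so all arguments have norm $n^{O(1)}$ and all accuracies are $n^{-O(1)}$. One evaluation of (5) has the following costs.

- The first link takes $O(\log n)$ steps. The matrix $G-G_1$ is the principal submatrix of $M$ on $\{i\mid d_i=1\}$, padded with zeros. So each step needs one product with $M$.
- The second link takes $O(\beta\log^2n)$ steps in all, of $O(n)$ operations each.
- The link containing $Y_j$ takes $O(\beta^{j+2}\log^{j+3}n)$ steps in all. Each costs $O(n+nT/\beta^j)$ operations on stored entries. This is $O(nT/\beta^j)$, because $\beta^r=O(T)$.

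Forming the matrices $Y_j$ costs $O(nT)$. Thus Step B needs $O(\log n)$ products with $M$ and $\widetilde O(nT\beta^2)$ operations. By Lemma 4 the totals are $O(T\log n)$ products and $\widetilde O(nT^2\beta^2)=\widetilde O(n^{2+1/r})$ operations. $\square$

The last two lemmas are known.

LEMMA 6. (Eberly, Giesbrecht, Giorgi, Storjohann and Villard) *Let $H$ be a symmetric positive definite matrix of order at most $n$ which can be multiplied by a vector in $O(Z)$ operations, where $Z\geqslant n$. Then $t$ systems with matrix $H$, presented one after another, can be solved exactly in $\widetilde O((n+t\sqrt n)Z)$ expected operations, without fast matrix multiplication.*

PROOF: This is the solver of [7, 8] with block size $s=\lceil\sqrt n\,\rceil$. We recall it to make the count explicit.

Pad $H$ with an identity block to order $s^2$. Let $U$ be a column of $s$ copies of $I_s$, and put
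$$\Theta=\operatorname{diag}(\delta_1I_s,\dots,\delta_sI_s),\qquad B=\Theta H\Theta,\qquad \mathcal K=(U,BU,\dots,B^{s-1}U).$$
We use two results from those papers.

1. If the leading minors of $H$ of orders $s,2s,\dots,s^2$ are non-zero, as they are here, then $\det\mathcal K$ is a non-zero polynomial in $\delta_1,\dots,\delta_s$ [8].
2. Consider a non-singular block Hankel matrix with $s$ block rows and blocks of order $s$. A representation of its inverse can be computed in $\widetilde O(s^4)$ operations and applied to a vector in $\widetilde O(s^3)$ operations [7, 8].

The degree of $\det\mathcal K$ is at most $s^3$. So independent uniform choices $\delta_i\in\{1,\dots,2s^3\}$ make $\mathcal K$ non-singular with probability at least $\frac12$. In that case
$$\mathcal H=\mathcal K^TB\mathcal K=\big(U^TB^{i+j+1}U\big)_{0\leqslant i,j<s}$$
is a non-singular block Hankel matrix, and $H^{-1}=\Theta\mathcal K\mathcal H^{-1}\mathcal K^T\Theta$.

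The blocks of $\mathcal H$ cost $O(s^2)$ products with $B$ and $O(s^4)$ additions. The preparation therefore takes $\widetilde O(nZ)$ operations. Multiplying a vector by $\mathcal K^T$, or by $\mathcal K$ with Horner's rule, takes $O(sZ)$ operations. So each system costs $\widetilde O(\sqrt n\,Z)$.

Check each solution by one product with $H$, and choose $\Theta$ again if the preparation or a check fails. The expected number of choices is at most 2. $\square$

LEMMA 7. (Carmon, Jin, Sidford and Tian) *Let $B$ be an explicitly given matrix with $O(n)$ rows and columns, each of Euclidean norm $O(1)$, and let $\delta=\Theta(1/n)$. Probability vectors $\xi,\zeta$ with*
$$\max_i(B\xi)_i-\min_j(B^T\zeta)_j\leqslant\delta$$
*can be found in $\widetilde O(n^2+\delta^{-2})$ expected operations, exponentials included.*

PROOF: The stochastic coordinate method of [2] for games on two simplices reaches expected gap $\delta/2$ within this bound. Compute the gap in $O(n^2)$ operations, and repeat if it exceeds $\delta$. $\square$

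We can now prove the Main Theorem.

By Lemmas 1 and 4, Step 3 always obtains an approximate solution of $(S_2)$. For $\xi\in R$, Lemma 2(i) gives
$$\|W_k\xi\|\leqslant e^TW_k\xi\leqslant(4/3)^kN,$$
so $R\subset E_k$.

Lemma 2(ii) says that $\kappa(W_{k+1})-40\leqslant\frac89(\kappa(W_k)-40)$. Together with (1) this gives
$$\kappa(W_k)\leqslant40+\left(\frac89\right)^k\frac{4n}\varepsilon,$$
which is at most 41 once $k\geqslant9\ln(4n/\varepsilon)$. A vector attaining $\kappa(W_k)$ is then a short solution of $(S_1)$. By Lemma 4 the Algorithm stops at this point, if it has not stopped earlier.

Whenever it stops, $Pz\geqslant\frac12e$. So the output solves $(H)$, and Section 1 gives the required $x$. The work for each ellipsoid is given by Lemma 5.

For (a), form and invert the two matrices (3) in $O(n^3)$ operations for each ellipsoid. A product with $P$ then costs $O(n^2)$. Taking $\gamma=\frac12$ in Lemma 5, the remaining work for that ellipsoid is $O(n^{5/2}\log^2n)$.

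For (b), the matrices (3) are never formed. Each can be multiplied by a vector in $O(Z)$ operations. Apply Lemma 6 with $t=O(\sqrt n\log^2n)$. Since $Z\geqslant n$, the expected cost of one ellipsoid is
$$\widetilde O(nZ)+O(n^{2+\gamma})=O(n^{1+\gamma}Z).$$

For (c), compute $P$ explicitly from (2) and (3) in $O(n^\omega)$ operations. In place of the Procedure, apply Lemma 7 with
$$B=\frac{be^T}{41N}-(C,\ 0),\qquad\delta=\frac1{82N},$$
where $(C,0)$ is $C$ with a zero column appended. Let $z$ be $41N$ times the first $N$ coordinates of $\xi$, so that $B\xi=(b-Cz)/(41N)$. Return $z$ if it is an approximate solution, and report failure otherwise.

A short solution gives a probability vector $\xi^*$ with $B\xi^*\leqslant0$. In that case
$$\max_i(B\xi)_i\leqslant\delta+\zeta^TB\xi^*\leqslant\delta,$$
and $z$ is an approximate solution. So the substitute meets both correctness guarantees of Lemma 4. Its expected cost is $\widetilde O(n^2)=O(n^\omega)$, which proves (c). $\square$

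## References

[1] K.M. Anstreicher, 'Linear programming in $O([n^3/\ln n]L)$ operations', *SIAM J. Optim.* **9** (1999), 803–812.

[2] Y. Carmon, Y. Jin, A. Sidford and K. Tian, 'Coordinate methods for matrix games', in *Proc. 61st IEEE Symposium on Foundations of Computer Science* (2020).

[3] P. Christiano, J.A. Kelner, A. Mądry, D.A. Spielman and S.-H. Teng, 'Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs', in *Proc. 43rd ACM Symposium on Theory of Computing* (2011).

[4] S. Chubanov, 'A polynomial projection algorithm for linear feasibility problems', *Math. Program.* **153** (2015), 687–713.

[5] M.B. Cohen, Y.T. Lee and Z. Song, 'Solving linear programs in the current matrix multiplication time', *J. ACM* **68** (2021), Article 3.

[6] D. Dadush, L.A. Végh and G. Zambelli, 'Rescaling algorithms for conic feasibility', *Math. Oper. Res.* **45** (2020), 732–754.

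[7] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann and G. Villard, 'Solving sparse rational linear systems', in *Proc. ISSAC* (2006), 63–70.

[8] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann and G. Villard, 'Faster inversion and other black box matrix computations using efficient block projections', in *Proc. ISSAC* (2007), 143–150.

[9] R. Hoberg and T. Rothvoss, 'An improved deterministic rescaling for linear programming algorithms', in *Proc. IPCO* (2017); arXiv:1612.04782.

[10] H. Jiang, Y.T. Lee, Z. Song and S.C. Wong, 'An improved cutting plane method for convex optimization, convex-concave games, and its applications', in *Proc. 52nd ACM Symposium on Theory of Computing* (2020); arXiv:2004.04250.

[11] I. Karmarkar, L. O'Carroll and A. Sidford, 'Solving zero-sum games with fewer matrix-vector products', in *Proc. 66th IEEE Symposium on Foundations of Computer Science* (2025).

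[12] N. Karmarkar, 'A new polynomial-time algorithm for linear programming', *Combinatorica* **4** (1984), 373–395.

[13] Y.T. Lee and A. Sidford, 'Efficient inverse maintenance and faster algorithms for linear programming', in *Proc. 56th IEEE Symposium on Foundations of Computer Science* (2015).

[14] A. Nemirovski, 'Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems', *SIAM J. Optim.* **15** (2004), 229–251.

[15] OpenAI, *An upper bound of 9/4 for the matrix multiplication exponent*, preprint (2026), github.com/openai/math.

[16] J. Peña and N. Soheili, 'Solving conic systems via projection and rescaling', *Math. Program.* **166** (2017), 87–111.

[17] J. Renegar, 'A polynomial-time algorithm, based on Newton's method, for linear programming', *Math. Program.* **40** (1988), 59–93.

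[18] R.T. Rockafellar, 'Monotone operators and the proximal point algorithm', *SIAM J. Control Optim.* **14** (1976), 877–898.

[19] M.J. Todd, 'Improved bounds and containing ellipsoids in Karmarkar's linear programming algorithm', *Math. Oper. Res.* **13** (1988), 650–659.

[20] P.M. Vaidya, 'An algorithm for linear programming which requires $O(((m+n)n^2+(m+n)^{1.5}n)L)$ arithmetic operations', *Math. Program.* **47** (1990), 175–201.

[21] S. Wu and F. Wu, 'A direct ellipsoid method for linear programming', *Bull. Austral. Math. Soc.* **47** (1993), 73–78.

[22] Y. Ye, 'Karmarkar's algorithm and the ellipsoid method', *Oper. Res. Lett.* **6** (1987), 177–182.

[23] *Solving linear programs in truly matrix multiplication time*, preprint (2026), arXiv:2612.24403.
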